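\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\tu}{\tilde u}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\title[A Sharp Error Bound for American Puts under Jump Diffusions]
{A Sharp Error Bound for the Iterated Implicit Scheme for American Puts under Jump Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the fully implicit version of the iterative finite difference algorithm of Bayraktar and Xing for the American put. The volatility and the interest rate are positive, and the jumps have finite activity and any law under which the stock has finite mean. We prove that the discretization error at time to maturity $t$ is at most $C\eps/\sqrt{t+\eps}$, uniformly in space, where $\eps=\dt+(\Delta x)^2$. There is no logarithmic factor and no condition linking $\dt$ to $\Delta x$. Quadrature, truncation of the domain and stopping the iteration contribute separate additive terms. When the strike is a grid point and the quadrature and truncation errors total at most $\eps$, we find the leading term of the error at the strike for short maturities. It shows that the bound is attained.
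\end{abstract}

\maketitle

\section{Introduction}

Adding jumps to the Black--Scholes model, as in \cite{merton} and \cite{kw}, gives stock returns heavier tails, but it turns the pricing problem for the American put into a free boundary problem with a non-local term. Building on \cite{b}, Bayraktar and Xing \cite{bx} proposed to evaluate this term at the previous iterate, so that each iteration needs only a solver for the problem without jumps. For the fully implicit discretization they showed that the iterates converge geometrically on a fixed mesh \cite[Proposition 3.3]{bx}. Their final result \cite[Proposition 3.4]{bx} is that the limit tends to the option price as the mesh is refined. No rate is stated. In this paper we determine the rate.

The usual truncation analysis does not apply here, because the payoff has a kink, the second derivative of the price jumps across the exercise boundary, and the speed of this boundary need not be bounded near maturity. Finite difference methods for jump models are studied in \cite{zhang}, \cite{dfl} and \cite{cv}, among others, the last of these for European and barrier options. For American options with jumps, error bounds for lattice methods are given in \cite{dol} and \cite{lhj}. The best rate known to us is the bound $O(\sqrt{\dt}+\Delta x)$ of Liang, Hu and Jiang \cite{lhj}, which is uniform in time and concerns the explicit binomial scheme under a stability condition. Without jumps, Lamberton \cite{lam} obtained $O(\dt|\log\dt|^{\alpha})$, with $1\le\alpha\le 3/2$, for the binomial tree at a fixed maturity. For the backward Euler finite element method, Fetter \cite{fetter} proved an almost optimal maximum norm estimate for a local obstacle problem, under regularity assumptions suited to the Stefan problem.

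We assume that the volatility and the interest rate are positive and that jumps arrive at a finite rate $\lambda$. The jump law is arbitrary as long as the stock has finite mean. Let the strike be one, let $t$ be the time to maturity, and put $\eps=\dt+(\Delta x)^2$. On all sufficiently fine meshes we show that the price $u$ and the $n$-th iterate $\tu_n$ satisfy
\begin{equation}\label{eq:intro}
|u-\tu_n|\le C\Big(\frac{\eps}{\sqrt{t+\eps}}+\eta\Big)+\frac{\big(\lambda(t+n\dt)\big)^n}{n!}
\end{equation}
at every node (see Theorem~\ref{thm:main}). Here $\eta$ measures the quadrature of the jump law and the truncation of the domain, and it can be made as small as we wish. At a fixed maturity the order is thus $\dt+(\Delta x)^2$. This is the square of the rate in \cite{lhj}, it has no logarithmic loss, and it holds for every mesh ratio. If the strike is a node and $\eta\le\eps$, the limit of the iterates underprices the at-the-money put by
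\[
\frac{\sigma^2\dt+(\Delta x)^2}{8\sigma\sqrt{2\pi t}}\,(1+o(1))\qquad\text{as } t\to0,\ \eps/t\to0,
\]
where $\sigma$ is the volatility (see Theorem~\ref{thm:sharp}). Hence none of the powers of $\dt$, $\Delta x$ and $t$ in the first term of \eqref{eq:intro} can be improved. We do not treat the Crank--Nicolson scheme or jumps of infinite activity.

As in \cite{baiocchi} and \cite{fetter}, we use the maximum principle to compare the discrete obstacle problem with a linear one. Two further ingredients handle the kink and avoid logarithms. The first is a bound on the speed of the exercise boundary, weighted by the density of the early exercise premium. It remains valid when that density is small at the boundary. The second is a discrete supersolution with one term for each dyadic time scale. The terms are summable because, near maturity, the exercise region is many standard deviations away from the strike.

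Section 2 contains the estimates for the price function. Section 3 describes the scheme and proves \eqref{eq:intro}. Section 4 shows that the bound is attained and discusses the cost of the algorithm.

\section{The Early Exercise Premium for Jump Diffusions and Its Variation in Time}

Prices are homogeneous in the stock and the strike, so we take the strike to be one and write $x=\log S$. Fix $\sigma>0$, $r>0$, a dividend rate $q\ge0$, a jump rate $\lambda\ge0$, and a probability law $F$ with $\int e^zF(dz)<\infty$. The model of \cite{bx} has $q=0$. Put
\[
a=\tfrac12\sigma^2,\qquad b=r-q-a-\lambda\int(e^z-1)F(dz),\qquad X_t=bt+\sigma W_t+J_t,
\]
where $W$ is a Brownian motion and $J$ is an independent compound Poisson process with rate $\lambda$ and jump law $F$. The price of the put with time to maturity $t$ is
\[
u(t,x)=\sup_{\tau\le t}\E\big[e^{-r\tau}g(x+X_\tau)\big],\qquad g(x)=(1-e^x)^+,
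\]
the supremum being over stopping times. Clearly $g\le u\le1$, $|u_x|\le1$, and $u$ is nondecreasing in $t$. The semigroup $P_t\phi(x)=e^{-rt}\E\phi(x+X_t)$ has generator
\[
L\phi=a\phi''+B\phi,\qquad B\phi=b\phi'+\lambda I\phi-(r+\lambda)\phi,\qquad I\phi(x)=\int\phi(x+z)F(dz).
\]
We fix a horizon $T$. The letters $C$ and $c$ denote positive constants that depend only on $\sigma,r,q,\lambda,F,T$.

Define
\[
v(t,x)=u(t,x)-(1-e^x),\qquad \psi(t,x)=r-qe^x-\lambda Iv(t,x).
\]
We use the following results of Lamberton and Mikou; see \cite{lm1} and \cite[Sections 2.3--2.4, Proposition 3.1, Theorem 3.1]{lm2}. The premium formula for jump diffusions goes back to Pham \cite{pham}.
\begin{enumerate}
\item[1)] The price is continuous, and convex in $S$. There is a continuous nonincreasing function $\beta:(0,\infty)\to(-\infty,0)$ such that, for $t>0$, $u(t,x)=g(x)$ if and only if $x\le\beta(t)$.
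\item[2)] The function $f(t,x)=\psi(t,x)1_{\{x<\beta(t)\}}$ is nonnegative, $u_t-Lu=f$ in the sense of distributions, and
\begin{equation}\label{eq:eep}
u(t)=P_tg+\int_0^tP_sf(t-s)\,ds.
\end{equation}
\end{enumerate}
As a function of $S$, $v$ is convex, nonnegative and zero near $S=0$, so it is nondecreasing. Also $v\le e^x$. Therefore $\psi$ is continuous and nonincreasing in both variables, $0\le f\le r$, and $f$ is nonincreasing in $t$. We write $f(0)$ for the limit of $f(t)$ as $t\downarrow0$.

Let $\delta_y$ be the Dirac mass at $y$, and let
\[
p_t(x)=(4\pi at)^{-1/2}e^{-x^2/(4at)},\qquad G_t=\int_0^tp_s\,ds .
\]
Integrating over $[t/2,t]$ for the lower bound, we have
\begin{equation}\label{eq:G}
c\sqrt t\,e^{-x^2/(2at)}\le G_t(x)\le C\sqrt t\,e^{-x^2/(4at)}.
\end{equation}

\begin{proposition}\label{prop:basic}
For $0<t\le2T$ we have
\begin{gather}
|u-g-aG_t|\le Ct,\qquad 0\le u_t\le C(1+p_t),\qquad |u_{xx}|\le C(1+p_t),\label{eq:basic}\\
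e^{-\beta(t)^2/(2at)}\le C\sqrt t.\label{eq:far}
\end{gather}
\end{proposition}

\begin{proof}
We have $P_t\delta_0(x)=e^{-rt}\E p_t(x+bt+J_t)$. Since $\mathbb P(J_t\ne0)\le\lambda t$, $p_t\le Ct^{-1/2}$ and $|p_t'|\le C/t$, it follows that $|P_t\delta_0-p_t|\le C$. Moreover $g''=\delta_0-e^x1_{\{x<0\}}$, so $Lg-a\delta_0$ is a bounded function. Hence $\partial_tP_tg=P_tLg=ap_t+O(1)$.

The integral in \eqref{eq:eep} lies in $[0,rt]$. Because $f$ is nonincreasing in time, this integral grows by at most $rk$ between $t$ and $t+k$. This gives the first two estimates. The third follows from $au_{xx}=u_t-f-Bu$, first for almost every $t$ and then, by continuity of $u$, for every $t$. Finally, \eqref{eq:far} follows from \eqref{eq:G} and the first estimate at $x=\beta(t)$.
\end{proof}

In particular $u(t,\cdot)$ is $C^1$, and $v=v_x=0$ at $x=\beta(t)$. Inequality \eqref{eq:far} is a crude, one-sided form of the boundary asymptotics in \cite{pham} and \cite{lm2}.

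We now regard $u-g$ as a solution of the heat equation with zero initial value:
\begin{equation}\label{eq:H}
(\partial_t-a\partial_x^2)(u-g)=H(t):=ag''+f(t)+Bu(t).
\end{equation}
For a locally finite signed measure $\mu$ on $\R$, put $\|\mu\|_*=\sup_x|\mu|([x,x+1])$. Functions are identified with measures in the usual way. Convolution with a probability law does not increase this norm.

\begin{proposition}\label{prop:H}
Let $\gamma=1/32$. The difference $H(0)-a\delta_0$ is a bounded function, and for $t\le T$
\[
H(t)=H(0)+\int_0^tH'(s)\,ds,\qquad H'(s)=\mu_s-\kappa(s)\delta_{\beta(s)},
\]
where
\[
\|\mu_s\|_*\le Cs^{-1/2},\qquad 0\le\kappa(s)\le Cs^{\gamma-1}e^{-|\beta(s)|/\sqrt s}.
\]
\end{proposition}

\begin{proof}
The first claim holds because $H(0)=Lg+f(0)$. Fix $0<k\le t\le T$, and put
\[
w(s,x)=u(s+k,x)-u(s,x),\qquad y=\beta(t+k),\qquad d=\beta(t)-y .
\]

\emph{Step 1: an upper bound for $w(t,\beta(t))$.}
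If $x\le\beta(t)+\sqrt t$, then $x^2\ge\beta(t)^2/2-t$. For such $x$ and for $s\in[t/2,2t]$ we get
\[
p_s(x)\le Ct^{-1/2}e^{-\beta(t)^2/(16at)}\le Ct^{\gamma-1/2}e^{-\beta(t)^2/(32at)},
\]
where we used \eqref{eq:far} raised to the power $1/16$. By \eqref{eq:basic},
\begin{equation}\label{eq:wN}
0\le w\le kN\quad\text{on }[t/2,t]\times(-\infty,\beta(t)+\sqrt t],\qquad
N:=C\big(1+t^{\gamma-1/2}e^{-|\beta(t)|/\sqrt t}\big)\ge1 .
\end{equation}
Also $w\le Ckt^{-1/2}$ on $[t/2,t]\times\R$. Since $w_s-Lw=f(s+k)-f(s)\le0$, on this strip
\[
w_s-aw_{xx}-bw_x\le\lambda Iw\le C'kN/t
\]
for a constant $C'$. Furthermore $w(s,y)=0$ for $s\le t$, because $\beta$ is nonincreasing.

Choose $\ell\ge1$ with $a\ell^2-|b|\ell\sqrt T\ge1$, and let
\[
\bar w(s,x)=kN\Big[\frac{2(t-s)}t+(2+C')e^{\ell}\big(1-e^{-\ell(x-y)/\sqrt t}\big)\Big].
\]
In the rectangle $[t/2,t]\times[y,y+\sqrt t]$ we have $\bar w_s-a\bar w_{xx}-b\bar w_x\ge C'kN/t$, and $\bar w\ge w$ on its parabolic boundary. The derivatives $w_s$ and $w_{xx}$ are bounded there, so the maximum principle applies and gives $w\le\bar w$. If $d\le\sqrt t$, we conclude that
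\begin{equation}\label{eq:wup}
w(t,\beta(t))\le CkNd/\sqrt t .
\end{equation}
If $d>\sqrt t$, this follows directly from \eqref{eq:wN}.

\emph{Step 2: a lower bound.}
In the continuation region,
\[
av_{xx}+bv_x=v_t+(r+\lambda)v+\psi\ge\psi .
\]
By continuity, $av_{xx}+bv_x\ge\psi$ holds on every time slice of that region. Thus $\phi=v(t+k,\cdot)$ satisfies $\phi(y)=\phi'(y)=0$ and, almost everywhere on $(y,\beta(t))$,
\[
a\phi''+b\phi'\ge\psi(t+k,\beta(t))\ge\psi(t,\beta(t))-Ckt^{-1/2}.
\]
Now
\[
\phi(\beta(t))=\int_0^dK(z)\,(a\phi''+b\phi')(\beta(t)-z)\,dz,\qquad K(z)=\frac1a\int_0^ze^{-bz'/a}dz' ,
\]
and $cz\le K(z)\le Cz$ on $[0,d]$ because $d\le|\beta(2T)|$. Since $\phi(\beta(t))=w(t,\beta(t))$, we obtain
\[
w(t,\beta(t))\ge cd^2\psi(t,\beta(t))-Cd^2kt^{-1/2}.
\]
Together with \eqref{eq:wup}, this yields
\begin{equation}\label{eq:speed}
\psi(t,\beta(t))\,\big(\beta(t)-\beta(t+k)\big)\le Ck\big(t^{-1/2}+t^{\gamma-1}e^{-|\beta(t)|/\sqrt t}\big).
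\end{equation}

\emph{Step 3: differentiating $H$.}
Apply \eqref{eq:speed} to Riemann--Stieltjes sums. It shows that the measure $-\psi(s,\beta(s))\,d\beta(s)$ has a density of the form $\kappa_0+\kappa$, where $0\le\kappa_0(s)\le Cs^{-1/2}$ and $\kappa$ is as in the statement. Differentiating $\int_{-\infty}^{\beta(t)}\psi(t,x)\phi(x)\,dx$ for test functions $\phi$, we find
\[
f(t)=f(0)-\int_0^t\nu_s\,ds,\qquad
\nu_s=\lambda Iu_t(s,\cdot)1_{\{x<\beta(s)\}}+(\kappa_0(s)+\kappa(s))\delta_{\beta(s)} .
\]
In particular $\|\nu_s\|_*\le Cs^{\gamma-1}$. By \eqref{eq:eep},
\[
u_t(t)=P_tH(0)-\int_0^tP_{t-s}\nu_s\,ds .
\]
Since $\|\partial_xP_\tau\mu\|_*\le\|p_\tau'\|_{L^1}\|\mu\|_*\le C\tau^{-1/2}\|\mu\|_*$, we get $\|u_{tx}(t)\|_*\le Ct^{-1/2}$, and hence $\|Bu_t(t)\|_*\le Ct^{-1/2}$. The result follows from $H'(s)=Bu_t(s)-\nu_s$.
\end{proof}

\begin{remark}
The boundary tends to the strike at maturity if $r-q\ge\lambda\int(e^z-1)^+F(dz)$, and to a lower level otherwise \cite{lm1}. We never divide by $\psi(t,\beta(t))$, so the proof covers both regimes, including the case of equality.
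\end{remark}

\section{The Iterated Implicit Scheme and Its Error Analysis}

\subsection{The scheme}
Write $h=\Delta x$. Let $x_l=x_{\min}+lh$ for $l\in\mathbb Z$, and $t_m=m\dt$ for $0\le m\le M$, where $M\dt=T$. A node is \emph{interior} if $x_{\min}<x_l<x_{\max}$, and \emph{exterior} otherwise. We assume throughout that
\begin{equation}\label{eq:mesh}
\eps:=\dt+h^2\le1,\qquad |b|h\le a,\qquad x_{\min}\le-1,\qquad x_{\max}\ge1 .
\end{equation}
The strike $x=0$ need not be a node. We use the difference quotients
\[
D_t\phi^m=\frac{\phi^m-\phi^{m-1}}{\dt},\quad
D_-\phi_l=\frac{\phi_l-\phi_{l-1}}h,\quad
D_0\phi_l=\frac{\phi_{l+1}-\phi_{l-1}}{2h},\quad
D_2\phi_l=\frac{\phi_{l+1}-2\phi_l+\phi_{l-1}}{h^2}.
\]
A quadrature rule for the jump law is a nonnegative measure $\tilde F$ of mass at most one. The choice $\tilde F=F$ is allowed. With $\phi_{\rm lin}$ the piecewise linear interpolant of $\phi$, put
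\[
I_h\phi_l=\int\phi_{\rm lin}(x_l+z)\tilde F(dz),\qquad
B_h=bD_0+\lambda I_h-(r+\lambda),\qquad L_h=aD_2+B_h .
\]
The implicit scheme is
\begin{equation}\label{eq:scheme}
\min\{(D_t-L_h)\tu,\ \tu-g\}=0 .
\end{equation}
The algorithm of \cite{bx}, with weight $\theta=1$, starts from $\tu_0=g$ and solves
\begin{equation}\label{eq:iter}
\min\{(D_t-aD_2-bD_0+r+\lambda)\tu_n-\lambda I_h\tu_{n-1},\ \tu_n-g\}=0 .
\end{equation}
Both equations are imposed at interior nodes for $m\ge1$. For $m=0$ and at exterior nodes, $\tu=\tu_n=g$. Each time step is a finite linear complementarity problem with a strictly diagonally dominant M-matrix, so it has a unique solution.

The errors of quadrature and truncation are measured by $\eta=\eta_1+\eta_2$, where
\begin{equation}\label{eq:eta}
\begin{split}
\eta_1&=\sup\Big\{\Big|\int\phi\,d(F-\tilde F)\Big|:\ \|\phi\|_\infty,\|\phi'\|_\infty,\|\phi''\|_\infty\le1\Big\},\\
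\eta_2&=\sup\{u(T,x)-g(x):\ x\notin(x_{\min},x_{\max})\}.
\end{split}
\end{equation}
They are estimated in Remark~\ref{rem:eta}.

We will often use the following \emph{discrete maximum principle}. Let $\phi$ be a bounded grid function with $\phi^0\le0$. If at each node with $m\ge1$ either $\phi\le0$ or $(D_t-L_h)\phi\le0$, then $\phi\le0$. Indeed, the diagonal entries of $L_h$ equal $-d_h$, where $d_h=2a/h^2+r+\lambda$, and the other entries in each row are nonnegative with sum at most $d_h$. If $\phi^{m-1}\le0<\sup\phi^m$, then $(1+d_h\dt)\phi^m_l\le d_h\dt\sup\phi^m$ wherever $\phi^m_l>0$, which is impossible. Note also that $(D_t-L_h)1\ge0$.

\subsection{Rate of convergence of the scheme}
We first dispose of the iteration error. Next we prove two estimates for discrete kernels, and use them to approximate $u$ by the solution of a linear scheme. Finally we compare that solution with $\tu$.

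The recursion in the next proof comes from \cite[Proposition 3.3]{bx}. We sum it as one does for Picard iterations, instead of maximizing over time.

\begin{proposition}\label{prop:iter}
At time $t_m$ we have $0\le\tu-\tu_n\le\big(\lambda(t_m+n\dt)\big)^n/n!$ for all $n\ge1$.
\end{proposition}

\begin{proof}
Fix a sign and let $e_n^m=\max_l\big(\pm(\tu-\tu_n)^m_l\big)^+$. At a node where a positive maximum is attained, the larger of $\tu$ and $\tu_n$ exceeds $g$. It therefore satisfies its difference equation, while the other function satisfies the corresponding inequality. Subtracting gives
\[
(1+(r+\lambda)\dt)\,e_n^m\le e_n^{m-1}+\lambda\dt\,e_{n-1}^m,\qquad e_n^0=0 .
\]
For the minus sign $e_0^m=0$, so all $e_n^m$ vanish. For the plus sign $e_0^m\le1$, because $\tu\le1$ by the maximum principle. Pascal's rule and induction then give $e_n^m\le\binom{m+n-1}{n}(\lambda\dt)^n$.
\end{proof}

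Let $\Lambda(x)=h^{-1}(1-|x|/h)^+$. For a function or measure $\mu$, let $\Pi\mu$ be the restriction of $\Lambda*\mu$ to the nodes. Taylor's formula gives the identity, familiar from linear finite elements,
\begin{equation}\label{eq:exact}
D_2\phi=\Pi\phi'' .
\end{equation}
The operator $R_0=(1-a\dt D_2)^{-1}$ is convolution with a symmetric probability law on $h\mathbb Z$, so it also acts on functions on $\R$. The discrete counterpart of $G_t$ is
\[
G^n=\dt\sum_{i=1}^nR_0^i\Lambda,\qquad\text{and we put}\qquad \cE_n=a(G^n-G_{t_n}).
\]
Fix $c_0\in(0,1/2]$ with $16ac_0^2\le1$, and define the weight
\[
\Gamma(t,x)=\frac1{\sqrt{t+\eps}}\exp\Big(-\frac{c_0|x|}{\sqrt{t+\eps}}\Big).
\]

\begin{proposition}\label{prop:kernel}
If $\tau>0$ and $n=\lceil\tau/\dt\rceil$, then $|G^n(x)-G_\tau(x)|\le C\eps\,\Gamma(\tau,x)$ for all $x\in\R$.
\end{proposition}

\begin{proof}
The claim involves only the coefficient $a$, and it is invariant under parabolic scaling of $(x,h)$ and $(\tau,\dt)$. So we may assume $\tau+\eps=1$. Then $t:=t_n\le1$ and $h\le1$.

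Let $Y_n$ have the law given by $R_0^n$. Since $D_2(x^+)=\Lambda$ on $\R$ and $R_0-1=a\dt R_0D_2$, we have
\begin{equation}\label{eq:call}
aG^n(x)=\E(x+Y_n)^+-x^+,\qquad\text{and likewise}\qquad aG_t(x)=\E(x+\sigma W_t)^+-x^+ .
\end{equation}
Put $A(\zeta)=a\zeta^2$ and $A_h(\zeta)=2a(1-\cos h\zeta)/h^2$. The characteristic functions of $\sigma W_t$ and $Y_n$ are $e^{-tA}$ and $(1+\dt A_h)^{-n}$. For $\zeta=\xi+iy$ with $|y|\le2c_0$,
\[
\operatorname{Re}A_h(\zeta)=A_h(\xi)\cosh hy-\frac{2a(\cosh hy-1)}{h^2}\ge A_h(\xi)-\frac12,
\qquad \operatorname{Re}A(\zeta)\ge A(\xi)-\frac12 .
\]
In particular $\E e^{\pm2c_0Y_n}\le(1-\dt/2)^{-n}\le2$. By \eqref{eq:call} and \eqref{eq:G}, each of $G^n$, $G_t$ and $G_\tau$ is at most $Ce^{-2c_0|x|}$. This proves the claim if $\eps>1/8$.

Let $\eps\le1/8$, so that $\tau\ge7/8$ and $n\ge7$. Then $0\le G_t-G_\tau\le C\dt\,e^{-c_0|x|}$, and it remains to bound $\cE_n$. Differentiating \eqref{eq:call} twice, we see that its Fourier transform is
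\begin{equation}\label{eq:fourier}
\widehat{\cE}_n(\zeta)=\zeta^{-2}\big(e^{-tA(\zeta)}-(1+\dt A_h(\zeta))^{-n}\big),\qquad|\operatorname{Im}\zeta|\le c_0 .
\end{equation}
If $\alpha\ge0$, $\operatorname{Re}Z\ge\alpha-1/2$ and $\theta\in[0,1]$, then $|1+\theta\dt Z|\ge(1-\dt/2)(1+\theta\dt\alpha)\ge1/2$. Using also $e^{-(1-\theta)t\alpha}\le(1+(1-\theta)\dt\alpha)^{-n}$ and the binomial theorem, we get
\begin{equation}\label{eq:decay}
\big|(1+\theta\dt Z)^{-n}e^{-(1-\theta)tZ}\big|\le C(1+\dt\alpha)^{-n}\le C(1+\alpha)^{-3}.
\end{equation}

Suppose $|\xi|\le\pi/h$. Then \eqref{eq:decay} applies with $\alpha=4a\xi^2/\pi^2$ to every $Z$ on the segment from $A$ to $A_h$, and $|A-A_h|\le Ch^2|\zeta|^4$. From the identities
\begin{align*}
(1+\dt A_h)^{-n}-(1+\dt A)^{-n}&=-t\int_A^{A_h}(1+\dt Z)^{-n-1}dZ,\\
(1+\dt A)^{-n}-e^{-tA}&=t\,\dt\,A^2\int_0^1\theta(1+\theta\dt A)^{-n-1}e^{-(1-\theta)tA}d\theta
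\end{align*}
we obtain
\begin{equation}\label{eq:low}
|\widehat{\cE}_n(\zeta)|\le C\eps(1+\xi^2)^{-2},\qquad|\xi|\le\pi/h,\quad|\operatorname{Im}\zeta|\le c_0 .
\end{equation}
On the interval $|\xi-2\pi j/h|\le\pi/h$, $j\ne0$, we have $|\zeta|^{-2}\le h^2/(\pi j)^2$. The absolute value of the bracket in \eqref{eq:fourier} has integral at most $C$ over this interval, by \eqref{eq:decay} and the periodicity of $A_h$. Summing over $j$ gives $\int_\R|\widehat{\cE}_n(\xi\pm ic_0)|\,d\xi\le C\eps$. Fourier inversion yields $|\cE_n(x)|\le C\eps e^{-c_0|x|}$.
\end{proof}

For the full operator we need only rough estimates. Let $R=(1-\dt L_h)^{-1}$, acting on bounded functions on the whole grid, and let $\phi_\rho(x)=e^{-c_0|x|/(2\rho)}$.

\begin{proposition}\label{prop:R}
Let $1\le m\le M$ and $\rho\ge\sqrt\eps$. Then
\[
\|R^mD_-\phi\|_\infty\le Ct_m^{-1/2}\|\phi\|_\infty,\qquad R^m\phi_\rho\le\frac{C\rho}{\sqrt{t_m+\eps}} .
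\]
If moreover $t_m\le\rho^2$, then $R^m\phi_\rho\ge c\,\phi_\rho$.
\end{proposition}

\begin{proof}
As in Carr's randomization \cite{carr}, $R^m=\E\exp(\Theta L_h)$, where $\Theta$ is a sum of $m$ independent exponential variables with mean $\dt$. We have $\E\Theta=t_m$, $\E\Theta^2\le2t_m^2$ and $\E\Theta^{-1/2}\le Ct_m^{-1/2}$.

Since $|b|h\le a$, the operator $L_h-\frac a2D_2$ generates a semigroup of positive convolution contractions. The kernel of $\exp(\frac{as}2D_2)$ is that of a symmetric simple random walk in continuous time. It is even, decreasing in $|l|$, and at most $Ch/\sqrt s$. So its difference quotient has $\ell^1$ norm at most $C/\sqrt s$. This proves the first estimate, and shows that the entries of $R^m$ are at most $Ch/\sqrt{t_m}$. As $h\le\rho$, we get $R^m\phi_\rho\le\min\{1,C\rho/\sqrt{t_m}\}$, which gives the second estimate.

Let $\tilde X$ be the walk with generator $aD_2+bD_0$, started at zero and independent of $\Theta$. Then $\E\tilde X_\Theta^2=2at_m+b^2\E\Theta^2\le Ct_m$. Dropping the positive operator $\lambda I_h$ and using Jensen's inequality, we obtain
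\[
R^m\phi_\rho\ge\phi_\rho\,\E\exp\Big(-(r+\lambda)\Theta-\frac{c_0|\tilde X_\Theta|}{2\rho}\Big)
\ge\phi_\rho\exp\Big(-(r+\lambda)T-\frac{C\sqrt{t_m}}\rho\Big).\qedhere
\]
\end{proof}

Let $U$ be the bounded solution, on the whole grid, of the linear scheme driven by the exact premium density:
\begin{equation}\label{eq:U}
(D_t-L_h)U^m=\Pi f(t_m),\qquad U^0=g .
\end{equation}

\begin{proposition}\label{prop:linear}
At every node $(t,x)=(t_m,x_l)$ with $m\ge1$,
\begin{equation}\label{eq:lin1}
|U-u-\cE_m|\le C(\eps+\eta)+C\eps(t+\eps)^\gamma\,\Gamma(t,x).
\end{equation}
In particular,
\begin{equation}\label{eq:lin2}
|U-u|\le C(\eps+\eta)+C\eps\,\Gamma(t,x).
\end{equation}
\end{proposition}

\begin{proof}
Let $V$ solve $(D_t-aD_2)V^m=\Pi(f+Bu)(t_m)$ with $V^0=g$, and put $e=V-u$. By \eqref{eq:exact}, $(D_t-aD_2)(V-g)=\Pi H$. Hence, by Proposition~\ref{prop:H}, at the nodes
\[
V^m-g=\dt\sum_{j=1}^mR_0^{m-j+1}\Pi H(t_j)=G^m*H(0)+\int_0^tG^{\lceil(t-s)/\dt\rceil}*H'(s)\,ds .
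\]
In the same way, \eqref{eq:H} gives
\[
u(t)-g=G_t*H(0)+\int_0^tG_{t-s}*H'(s)\,ds .
\]
We subtract and apply Proposition~\ref{prop:kernel}. The mass $a\delta_0$ in $H(0)$ contributes $\cE_m$. The bounded part of $H(0)$ contributes $O(\eps)$, since $\int\Gamma\,dx=2/c_0$. Because $\Gamma(\tau,\cdot)*|\mu|\le C\tau^{-1/2}\|\mu\|_*$ for $\tau\le T$, the measures $\mu_s$ contribute at most
\[
C\eps\int_0^t(t-s)^{-1/2}s^{-1/2}ds\le C\eps .
\]
By the triangle inequality $|x|\le|x-\beta(s)|+|\beta(s)|$, the term with $\kappa$ contributes at most
\[
C\eps\,e^{-c_0|x|/\sqrt{t+\eps}}\int_0^t(t+\eps-s)^{-1/2}s^{\gamma-1}ds\le C\eps(t+\eps)^\gamma\,\Gamma(t,x).
\]
Thus \eqref{eq:lin1} holds with $V$ in place of $U$. Since $|\cE_m|\le C\eps\Gamma$, we also have $\|e^m\|_\infty\le C\eps t_m^{-1/2}$.

It remains to show that $|U-V|\le C(\eps+\eta)$. We have
\[
(D_t-L_h)(U-V)=B_he+(B_hu-\Pi Bu).
\]
Now $D_0\phi=D_-\phi^\sharp$, where $\phi^\sharp_l=(\phi_l+\phi_{l+1})/2$. Also $\Pi u_x=D_-\bar u$, where $\bar u_l$ is the mean of $u$ over $[x_l,x_{l+1}]$. The bound $\|u_{xx}(t)\|_\infty\le Ct^{-1/2}$ and the definition of $\eta_1$ give
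\[
|u^\sharp-\bar u|+|u-\Pi u|+|I_hu-\Pi Iu|\le C(h^2+\eta)t^{-1/2}.
\]
Therefore $(D_t-L_h)(U-V)^j=D_-\varphi_1^j+\varphi_2^j$, with $\|\varphi_1^j\|_\infty+\|\varphi_2^j\|_\infty\le C(\eps+\eta)t_j^{-1/2}$. Since $R$ is a contraction, Proposition~\ref{prop:R} yields
\[
\|U^m-V^m\|_\infty\le C(\eps+\eta)\,\dt\sum_{j=1}^mt_{m-j+1}^{-1/2}\,t_j^{-1/2}\le C(\eps+\eta).\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\sigma,r>0$, $q,\lambda\ge0$ and $\int e^zF(dz)<\infty$. There is a constant $C$, depending only on these data and on $T$, such that for every mesh satisfying \eqref{eq:mesh}, every quadrature rule $\tilde F$, every $n\ge1$ and $1\le m\le M$,
\begin{equation}\label{eq:main}
\sup_l|u-\tu_n|(t_m,x_l)\le C\Big(\frac{\eps}{\sqrt{t_m+\eps}}+\eta\Big)+\frac{\big(\lambda(t_m+n\dt)\big)^n}{n!}.
\end{equation}
More precisely, there is a nondecreasing function $\Omega:(0,\infty)\to(0,\infty)$, depending only on the same data, such that $\Omega(0+)=0$ and
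\begin{equation}\label{eq:refined}
\big|(\tu-u)(t_m,x_l)-\cE_m(x_l)\big|\le C\Big(\frac{\eps\,\Omega(t_m+\eps)}{\sqrt{t_m+\eps}}+\eta\Big).
\end{equation}
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:iter} and \ref{prop:kernel}, it suffices to prove \eqref{eq:refined}. We write $(t,x)$ for a node with $t>0$, and $s=t+\eps$. For a large constant $C_1$, let
\[
\cN=\{(t,x):\ u-g\le C_1\eps(1+\Gamma)\}.
\]

\emph{Step 1: $\cN$ contains all nodes with $x<\beta(t)+h$.}
If $t\le\eps$, then $u-g\le aG_t+Ct\le C\eps(1+\Gamma)$ by \eqref{eq:basic} and \eqref{eq:G}. If $x\le\beta(t)$, then $u=g$. In the remaining case $t>\eps\ge h^2$ and $\beta(t)<x<\beta(t)+h$. Taylor's formula at $\beta(t)$ and \eqref{eq:basic} then give
\[
u-g\le v\le Ch^2\Big(1+\sup_{|y-x|\le h}p_t(y)\Big)\le C\eps(1+\Gamma).
\]
We fix $C_1$ larger than these constants and than the constant in \eqref{eq:lin2}.

\emph{Step 2: a gain on $\cN$.}
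We claim that, for some $c_1>0$ and $\omega(s)=\exp\big(-c_1\sqrt{\log^+(1/s)}\big)$,
\begin{equation}\label{eq:gain}
\min\{t,\eps\Gamma(t,x)\}\le C\eps\,\omega(s)s^{-1/2}\phi_{\sqrt s}(x)\qquad\text{on }\cN .
\end{equation}
Note that $\Gamma=s^{-1/2}\phi_{\sqrt s}^2$. If $t\le\eps^{3/4}$, then $s\le2\eps^{3/4}$, and
\[
\min\{t,\eps\Gamma\}\le(s\eps\Gamma)^{1/2}=\eps\,(s^{3/4}\eps^{-1/2})\,s^{-1/2}\phi_{\sqrt s}
\le C\eps\,s^{1/12}s^{-1/2}\phi_{\sqrt s}.
\]
This suffices, because every positive power of $s$ is $O(\omega(s))$ on $(0,T+1]$.

If $t>\eps^{3/4}$, then $s\le2t$. On $\cN$, \eqref{eq:G} and \eqref{eq:basic} give
\[
e^{-x^2/(2at)}\le C(\sqrt t+\eps/t)\le Ct^{1/3}.
\]
Hence $|x|/\sqrt s\ge c\sqrt{\log^+(1/s)}-C$. For a suitable $c_1$ this implies $\phi_{\sqrt s}(x)\le C\omega(s)$, and \eqref{eq:gain} follows.

\emph{Step 3: a supersolution.}
Define $\Omega(s)=\sum_{i\ge0}\omega(2^{1-i}s)$. The series converges, $\Omega$ is nondecreasing, and $\Omega(0+)=0$ by dominated convergence.

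Fix a grid time $t_*\in(0,T]$, and put $s_*=t_*+\eps$ and $\rho_j=(2^j\eps)^{1/2}$. For $t_m\le t_*$ let
\[
\Phi^m=\eps+\eta+\eps\sum_{j\ge1:\ \rho_j^2\le2s_*}\frac{\omega(\rho_j^2)}{\rho_j}\,R^m\phi_{\rho_j}.
\]
Then $\Phi\ge0$ and $(D_t-L_h)\Phi\ge0$. Each $s\in(\eps,s_*]$ lies in $(\rho_j^2/2,\rho_j^2]$ for some $j$ in the sum. For this $j$ we have
\[
\omega(s)s^{-1/2}\phi_{\sqrt s}\le\sqrt2\,\omega(\rho_j^2)\rho_j^{-1}\phi_{\rho_j}\qquad\text{and}\qquad t\le\rho_j^2 .
\]
So \eqref{eq:gain} and the lower bound in Proposition~\ref{prop:R} show that
\begin{equation}\label{eq:dom}
\eps+\eta+\min\{t,\eps\Gamma\}\le C\Phi\qquad\text{on }\cN\cap\{t\le t_*\}.
\end{equation}
The upper bound in the same proposition shows that
\begin{equation}\label{eq:size}
\Phi\le\eps+\eta+C\eps\,\Omega(s_*)/\sqrt{s_*}\qquad\text{at time }t_* .
\end{equation}
In the next two steps we consider only times $t\le t_*$.

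\emph{Step 4: $\tu-U\le C\Phi$.}
By \eqref{eq:exact}, $D_2g\ge-1$, so $L_hg\ge-C$. Since $\Pi f\ge0$, the maximum principle gives $g-U\le Ct$ at all nodes. At a node where $\tu=g$, we therefore have, by \eqref{eq:lin2},
\[
\tu-U=g-U\le\min\{Ct,\ C_1(\eps+\eta)+C_1\eps\Gamma-(u-g)\}.
\]
Outside $\cN$ this is at most $C_1\eta\le C_1\Phi$. On $\cN$ it is at most $C\Phi$, by \eqref{eq:dom}. At a node where $\tu>g$, we have $(D_t-L_h)(\tu-U)=-\Pi f\le0$. The claim follows from the maximum principle applied to $\tu-U-C\Phi$.

\emph{Step 5: $U-\tu\le C\Phi$.}
At exterior nodes $|x|\ge1$, so $\Gamma\le C$. There \eqref{eq:lin2} and the definition of $\eta_2$ give
\[
U-\tu=(U-u)+(u-g)\le C(\eps+\eta)\le C\Phi .
\]
At interior nodes $(D_t-L_h)(U-\tu)\le\Pi f\le r$. The maximum principle thus gives the preliminary bound $U-\tu\le rt+C(\eps+\eta)$ at all nodes.

Consider an interior node. If $x\ge\beta(t)+h$, then $\Pi f=0$, so $(D_t-L_h)(U-\tu)\le0$. Otherwise the node belongs to $\cN$ by Step 1, and
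\[
U-\tu\le(U-u)+(u-g)\le C(\eps+\eta)+C\eps\Gamma .
\]
With the preliminary bound and \eqref{eq:dom}, this gives $U-\tu\le C\Phi$ at that node. The claim follows from the maximum principle applied to $U-\tu-C\Phi$.

We have shown that $|\tu-U|\le C\Phi$. Combining this with \eqref{eq:size} and \eqref{eq:lin1}, and using $\sqrt{s_*}+s_*^\gamma\le C\Omega(s_*)$, we obtain \eqref{eq:refined} at time $t_*$.
\end{proof}

\section{The Accuracy and the Cost of the Algorithm}

By \eqref{eq:call}, $\cE_m$ is the error made in pricing a European call on a Brownian motion. Estimate \eqref{eq:refined} allows us to show that this term dominates at the strike for short maturities. We evaluate it by a Fourier expansion, of the kind used for European options in \cite{gc}.

\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, suppose that $x=0$ is a node and that $\eta\le\eps$. Then, as $t=t_m\to0$ and $\eps/t\to0$,
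\begin{equation}\label{eq:sharp}
(u-\tu)(t,0)=\frac{\sigma^2\dt+h^2}{8\sigma\sqrt{2\pi t}}\,(1+o(1)),
\end{equation}
uniformly in the ratio $\dt/h^2$. Consequently there are $t_0,c>0$ such that, for all $n$,
\[
(u-\tu_n)(t,0)\ge c\,\frac{\dt+h^2}{\sqrt t}\qquad\text{whenever }t=t_m\le t_0\text{ and }\eps\le ct .
\]
\end{theorem}

\begin{proof}
The right side of \eqref{eq:refined} is $o(\eps/\sqrt t)$, so it suffices to evaluate $\cE_m(0)$. Rescale as in Proposition~\ref{prop:kernel}, so that $t+\eps=1$ and $\eps\to0$. We have $\cE_m(0)=(2\pi)^{-1}\int_\R\widehat{\cE}_m(\xi)\,d\xi$.

For fixed $\xi$, $A_h(\xi)=a\xi^2-ah^2\xi^4/12+O(h^4)$. Expanding \eqref{eq:fourier} gives
\[
\widehat{\cE}_m(\xi)=-\Big(\frac{ah^2}{12}+\frac{a^2\dt}2\Big)\xi^2e^{-a\xi^2}+o(\eps).
\]
Moreover $(2\pi)^{-1}\int\xi^2e^{-a\xi^2}d\xi=p_1(0)/(2a)$. By \eqref{eq:low} and dominated convergence, the frequencies $|\xi|\le\pi/h$ contribute
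\[
-\Big(\frac{h^2}{24}+\frac{a\dt}4\Big)p_1(0)+o(\eps).
\]
For $|\xi|>\pi/h$, the Gaussian term in \eqref{eq:fourier} contributes $o(h^2)$. By periodicity, the other term contributes
\[
-\frac{h^2}{2\pi}\int_{-\pi/h}^{\pi/h}(1+\dt A_h(\xi))^{-m}\sum_{j\ne0}\frac1{(h\xi+2\pi j)^2}\,d\xi
=-\frac{h^2}{12}\,p_1(0)+o(h^2).
\]
Here we used \eqref{eq:decay} and the fact that the sum is bounded and tends to $1/12$. Altogether,
\[
\cE_m(0)=-\tfrac18(h^2+\sigma^2\dt)\,p_1(0)+o(\eps),\qquad p_1(0)=\frac1{\sigma\sqrt{2\pi}} .
\]
Undoing the scaling proves \eqref{eq:sharp}. The last claim follows because $\tu_n\le\tu$.
\end{proof}

\begin{remark}
Under the assumptions of Theorem~\ref{thm:sharp}, the error of $\tu$ has exact order $\dt+h^2$ at each fixed maturity $t\le t_0$. Taking $t$ comparable to a large multiple of $\eps$ shows that its maximum over all times has exact order $\sqrt{\dt}+h$, the order obtained for the binomial scheme in \cite{lhj}. The proof of \cite[Proposition 3.4]{bx} assigns to each iterate the truncation error of a smooth solution. We see that this estimate cannot hold uniformly up to maturity.
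\end{remark}

\begin{remark}\label{rem:eta}
The condition $\eta\le\eps$ can always be met. If $\tilde F=F$, then $\eta_1=0$, and $I_h$ is the discrete convolution with weights $\int(1-|z/h-j|)^+F(dz)$. The rule in \cite{bx} instead samples the density of $F$ with step $\Delta z$. If the density belongs to $W^{2,1}(\R)$, as in Merton's model, the error bound for the trapezoidal rule gives $\eta_1=O((\Delta z)^2)$ plus the sum of the discarded weights. For a discontinuous density, such as the double exponential one, $\tilde F=F$ is the safer choice.

If $x_{\min}\le\beta(T)$, then $\eta_2=u(T,x_{\max})$, which tends to zero as $x_{\max}\to\infty$. If in addition $\int e^{-pz}F(dz)<\infty$ for some $p>0$, then $g\le e^{-px}$ and optional stopping give $\eta_2=O(e^{-px_{\max}})$.
\end{remark}

\begin{remark}
Suppose that this exponential moment is finite, take $\tilde F=F$, and let an accuracy $1/k$ be required at the maturity $T$. By Theorem~\ref{thm:main}, it is enough to use $O(k)$ time steps, $O(\sqrt k\log k)$ interior nodes and $O(\log k/\log\log k)$ iterations. The geometric estimate of \cite{bx} would call for a number of iterations of order $\log k$. Each time step of each iteration consists of one convolution and one tridiagonal complementarity problem.
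\end{remark}

\end{document}
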